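# Dimension-free computation of order-preserving fixed points, and multigrid for quasi-variational inequalities with a large nonlinear term

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In Badea [2008] and Badea [2016], Schwarz and multigrid methods are given for inequalities governed by $F'+T$, where $F$ is strongly convex with constant $\alpha$ and $T$ has Lipschitz constant $\gamma$. The multigrid method converges globally if $\gamma/\alpha<1/2$, which is close to the uniqueness condition $\gamma/\alpha<1$. Many elliptic problems remain solvable far beyond this range, because a comparison principle makes their solutions the fixed points of an order-preserving map (Amann [1976]). Such solutions may be multiple and degenerate, and the monotone iteration may need of order $1/\varepsilon$ steps to reach a residual $\varepsilon$. When the obstacle depends on the solution, the global convergence of the Newton method of Alphonse et al. [2024] again requires a contraction condition.

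There are also bisection methods for order-preserving maps of the grid $\{0,\dots,n\}^N$. That of Dang et al. [2011] uses $O(\log^N n)$ evaluations, that of Chen et al. [2026] uses $O(5^N(\log n)^{\lceil\log N\rceil})$, and a quasipolynomial running time is obtained in arXiv:2612.38252. Chen et al. [2026] also prove a superpolynomial lower bound. In these methods the exponent of $\log n$ grows with the number $N$ of unknowns, so they give no mesh independent estimate.

In this paper, we prove that an order-preserving map needs to be a contraction *only for perturbations supported on sets of small measure*. Suppose that it maps $[0,1]^N$ into itself and reduces by a factor 4, in the maximum norm, every perturbation supported on a set of measure at most $\sigma$. Then a point with residual at most $\varepsilon$ can be computed deterministically with
$$\big(\sigma^{-1}\log(2/\varepsilon)\big)^{C\log(1/\sigma)}$$
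inexact evaluations, whatever the value of $N$. No uniqueness, nondegeneracy, smoothness, symmetry or linear principal part is assumed.

The hypothesis is a form of the maximum principle in domains of small volume (Berestycki and Nirenberg [1991]). We verify it for monotone discretizations of quasi-linear inequalities with a gradient dependent term and two bounded obstacles. The obstacles may depend on the solution through order-preserving smoothing maps. None of the Lipschitz constants has to be small. In one and two dimensions, we obtain a method which uses a number of V-cycles polynomial in the number of levels and in $\log(1/\varepsilon)$. Our constants are very large, so these are complexity results rather than a practical solver. They concern the residual, and not the distance to a solution.

Several ideas come from earlier work. A recursion which has to be correct only for objects of small support goes back to Parys [2019]. We recall its weighted form, with changes of the weights, from OpenAI [2026] on mean-payoff games; see also Soleymani and Farina [2026] for $\ell_\infty$ contractions. The maps in those two papers are nonexpansive, while ours need not be. We also use the weighted majority rule of Littlestone and Warmuth [1994], a bisection on the sum of the coordinates as in Haslebacher and Lill [2026], and chains of subsolutions as in the sliding method of Berestycki and Nirenberg [1991].

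Section 2 introduces the algorithm for an abstract map and estimates its cost. Section 3 applies it to finite element inequalities and counts the multigrid cycles.

## 2 Abstract convergence results

Let $X$ be a set of $N$ nodes, with a probability measure $\mu$ having positive masses. Inequalities, maxima and minima of functions are understood nodewise. In particular, $y<x$ means strict inequality at every node. We write $[v]_l^r=\min(r,\max(l,v))$ and $\log=\log_2$.

**Assumption 1** *The map $\Phi:[0,1]^X\to[0,1]^X$ is order-preserving, and there is $0<\sigma\le1/2$ such that*
$$\|\Phi(u)-\Phi(v)\|_\infty\le\tfrac14\|u-v\|_\infty\quad\text{whenever }\mu\{u\ne v\}\le\sigma. \tag{1}$$

Given $0<\varepsilon\le1$, we set
$$\tau=\frac\sigma2,\quad \eta=10^{-3},\quad D=\Big\lceil\frac8{\eta^2}\ln\frac1\tau\Big\rceil,\quad \delta=\frac\tau D,\quad n=\Big\lceil\frac{64}{\varepsilon^2\sigma^2}\Big\rceil,\quad M=\Big\lceil\frac{2\ln(n+1)}{\eta^2}\Big\rceil,$$
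and denote by $\ell$ the number of binary digits of $n$. We rescale $\Phi$ to a map of $[0,n]^X$, and suppose that its values are computed with error at most $1/8$ at every node.

We divide each node into equal pieces of mass at most $\eta\tau^22^{-D}$. The set $Y$ of the pieces has at most $N+\sigma^{-C}$ elements. Functions on $X$ are also viewed as functions on $Y$, and we write $\Gamma=\{0,\dots,n\}^Y$.

The first algorithm produces bounds for $\Phi$ which tolerate exceptional sets of small measure.

**Algorithm 1** *Given $v\in\Gamma$, let $\bar v(j)$ be a median of $v$ over the pieces of $j\in X$. Put $l_0=0$, $r_0=n$ and $W_i=(3/4)^in$. For $i=0,1,\dots$, as long as $W_i>1$, compute an approximation $f_i$ of $\Phi(q_i)$, where $q_i=[\bar v]_{l_i}^{r_i}$, and put*
$$l_{i+1}=[f_i-\tfrac38W_i]_{l_i}^{r_i},\qquad r_{i+1}=[f_i+\tfrac38W_i]_{l_i}^{r_i}.$$
*With $[l_*,r_*]$ the last interval, return $G(v)=\max(1,\lceil r_*\rceil)$.*

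**Lemma 1.** *For all $v\in\Gamma$ and $u\in[0,n]^X$,*
$$u\ge G(v),\quad \mu\{u<v\}\le\tau\quad\Longrightarrow\quad\Phi(u)\ge G(v)-2, \tag{2}$$
$$u\le G(v)-1,\quad \mu\{u>v\}\le\tau\quad\Longrightarrow\quad\Phi(u)\le G(v). \tag{3}$$

*Proof.* The intervals are nested and $r_i-l_i\le W_i$. Hence $r_*\le G(v)\le r_*+1\le l_*+2$.

Let $u\ge l_*$ and $\mu\{u<v\}\le\tau$. By the choice of $\bar v$, we have $\mu\{u<\bar v\}\le\sigma$. Since $u\ge l_i$, we have $\{u<q_i\}\subset\{u<\bar v\}$ and $q_i-u\le W_i$. Assumption 1 gives
$$\Phi(u)\ge\Phi(\min(u,q_i))\ge\Phi(q_i)-\tfrac14W_i\ge f_i-\tfrac38W_i.$$
As $l_{i+1}\le\max(l_i,f_i-\frac38W_i)$, induction gives $\Phi(u)\ge l_*$, which proves (2). Symmetrically, $u\le r_*$ and $\mu\{u>v\}\le\tau$ imply $\Phi(u)\le r_*$, which proves (3). $\square$

We shall use the following *search* on $\{0,\dots,n\}$. Every position starts with weight 1. The search proposes a weighted median $w$, so that the positions $\le w$ and the positions $\ge w$ each carry at least half of the weight. The answer "up" penalizes the positions $\le w$, and the answer "down" penalizes the positions $\ge w$. A penalty multiplies the weight by $1-\eta$.

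If position $\theta$ has received $p(\theta)$ penalties after $m\le M$ answers, then $(1-\eta)^{p(\theta)}\le(n+1)(1-\eta/2)^m$. Therefore
$$p(\theta)\ge(1-\eta)\Big(\frac m2-\frac{\ln(n+1)}\eta\Big)\ge\frac m2-\eta M. \tag{4}$$

For positive weights $a$ on $Y$, we write
$$a(E)=\sum_{j\in E}a_j,\qquad P(a)=\sum_{j\in Y}\frac{\mu_j^2}{a_j},\qquad \nu_j=\frac{\mu_j^2}{a_jP(a)}.$$
Thus $\nu$ is a probability measure. For $E\subset Y$ and $t=\eta/2$, we define
$$a^+=\frac a{1-\eta},\qquad a^E=\frac{(1+t\mathbf 1_E)\,a}{1+t(\nu(E)-\eta)}.$$
We have
$$\frac{P(a^E)}{P(a)}=\big(1+t(\nu(E)-\eta)\big)\Big(1-\frac{t\nu(E)}{1+t}\Big)\le e^{-t\eta+t^2}.$$
Consequently, both $a'=a^+$ and $a'=a^E$ satisfy
$$a'\ge a/2,\qquad P(a')\le e^{-\eta^2/4}P(a). \tag{5}$$

The next algorithm is recursive. It looks for an approximate subsolution above every increasing chain which is compatible with the computed values of $G$, and which exceeds $b$ only on a set of $a$-weight at most 1. This set is unknown. The step Test disposes of the chains for which it is not distributed like $\nu$. The step Peel ranks the pieces approximately by the time at which the chain passes a given function. The step Track uses one half of the pieces as a clock to locate the chain on the other half, and then exchanges the halves.

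**Algorithm 2** *The procedure $L_k(b,a)$ is defined for $0\le k\le D$, $b\in\Gamma$, $a\ge2^{k-D}\mu$ and $P(a)\le\tau^2e^{k\eta^2/4}$.*

*If $P(a)\le\tau^2$, return $G(b)$. Otherwise $k\ge1$ and all $\nu_j\le\eta$. Start with $x=0$. To record a function $x'$ means to replace $x$ by $\max(x,x')$. Choose $R_0\subset Y$ with $|\nu(R_0)-\frac12|\le\eta$. The subroutines are as follows.*

**Test**$(E)$. *Record $L_{k-1}(b,a^E)$ and $L_{k-1}(b,a^{Y\setminus E})$.*

**Peel**$(v,R,\rho)$, *for $0<\rho<\nu(R)$. Start with $U=Y$ and repeat these steps:*

- *Put $b'=\max(b,v)$ on $U$ and $b'=b$ elsewhere. Compute $x'=L_{k-1}(b',a^+)$ and $E=U\cap\{x'\le v\}$.*
- *If $\mu(E)\le\delta$, record $x'$ and leave the loop. We say that Peel stalls.*
- *Otherwise remove the pieces of $E$ from $U$ one by one, leaving the loop as soon as $\nu(U\cap R)\le\rho$.*

*In both cases, perform Test$(U\cap R)$ and return $U$.*

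**Track**$(v)$. *Start with $R=R_0$ and $c=v$ on $R$. Perform $5\ell$ times the following phase, in which $R'=Y\setminus R$:*

- *For each $i=1,\dots,5$, start a new search at every piece of $R'$ and perform $M$ rounds. In a round, let $w$ equal $c$ on $R$ and the current proposals on $R'$, and compute $U=\mathrm{Peel}(w,R,\frac{2i+1}{40})$. Answer "up" on $R'\cap U$ and "down" on $R'\setminus U$. After the $M$ rounds, let $c_i(j)$ be a median of the $M$ proposals at $j\in R'$.*
- *Put $E_2=R'\cap\{c_3-c_1\le c_5-c_3\}$ and $E_4=R'\setminus E_2$. Choose $i\in\{2,4\}$ with the larger $\nu(E_i)$, perform Test$(E_i)$, and replace $(R,c)$ by $(R',c_i)$.*

*The procedure itself has three steps.*

*1. Perform Test$(R_0)$ and start a search at every piece of $Y$.*

*2. Repeat $M$ times the following. Let $v$ consist of the proposals of these searches. Perform Track$(v)$, put $E=\{x>v\}$ and perform Test$(E)$. If $\nu(E)\ge\frac1{25}$, answer "up" on $E$. Otherwise compute $U=\mathrm{Peel}(v,Y,\frac{19}{20})$ and answer "down" on $Y\setminus U$. The other searches receive no answer.*

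*3. Record $L_{k-1}(\max(b,x),a^+)$ and return $x$.*

By (5), all recursive calls are well defined. So is $L_D(0,\mu)$, because $P(\mu)=1$. Medians are taken to be integers, and the returned values are functions on $X$.

Let $\mathcal Q$ be the set of all arguments at which $G$ is evaluated during an execution of $L_D(0,\mu)$. A *chain* is a finite sequence $0=y^0,y^1,\dots$ in $\{0,\dots,n\}^X$ such that $0\le y^{s+1}-y^s\le1$ and
$$v\in\mathcal Q,\quad\mu\{y^s>v\}\le\tau\quad\Longrightarrow\quad y^s<G(v). \tag{6}$$

**Lemma 2.** *Every call $x=L_k(b,a)$ in this execution has the following properties.*

*(i) If $u\in[0,n]^X$, $u\ge x$ and $\mu\{u<b\}\le\tau-k\delta$, then $\Phi(u)\ge x-2$.*

*(ii) If $y$ is a term of a chain and $a\{y>b\}\le1$, then $y<x$.*

*Proof.* If $P(a)\le\tau^2$, then (i) follows from (2). Also, $\mu\{y>b\}^2\le P(a)\,a\{y>b\}$ by the Cauchy–Schwarz inequality, so (ii) follows from (6). This covers $k=0$, and we continue by induction.

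*Proof of (i).* Let $u$ be as stated. It suffices to show $\Phi(u)\ge x'-2$ for every recorded $x'$. Each of these has the form $L_{k-1}(b',a')$, and $u\ge x'$. So we need only check that $\mu\{u<b'\}\le\tau-(k-1)\delta$.

In Test, $b'=b$. In step 3, $\{u<b'\}=\{u<b\}$. At a stall, $\{u<b'\}\subset\{u<b\}\cup E$ and $\mu(E)\le\delta$. This proves (i).

*Proof of (ii).* Suppose that $y<x$ fails for the returned $x$. It then fails throughout the call. Put $A=\{y>b\}$ and $\omega(E)=a(A\cap E)$, so that $\omega(Y)\le1$. Below, "term" means a term of the chain up to $y$.

If $\omega(E)\le\nu(E)-\eta$, then $a^E(A)\le1$, and Test$(E)$ gives $y<x$ by induction. The same holds for the complement. Therefore
$$|\omega(E)-\nu(E)|\le\eta\quad\text{for every tested set $E$ and its complement.} \tag{7}$$

*The subroutine Peel.* Let $U=\mathrm{Peel}(v,R,\rho)$. From $\nu_j\le\eta$ and (7), we get
$$\omega(U\cap R)\ge\rho-2\eta,\qquad\text{and}\quad\omega(U\cap R)\le\rho+\eta\ \text{ if there is no stall.} \tag{8}$$
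For every term $z$, we claim that
$$\omega(U\cap\{z\le v\})\ge\eta\quad\Longrightarrow\quad z<v\text{ on }Y\setminus U,\ \text{ and }z<x\text{ after a stall.} \tag{9}$$
Indeed, in every pass through the loop, $b'\ge b$ everywhere and $b'\ge v$ on the final set $U$. Hence $\{z>b'\}\subset A\setminus(U\cap\{z\le v\})$, and so $a^+\{z>b'\}\le1$. By induction, $z<x'$. The removed pieces satisfy $x'\le v$, and $x'$ is recorded at a stall. This proves (9).

*The subroutine Track.* We next prove that
$$\omega\{y<v\}\le\tfrac1{10}\quad\Longrightarrow\qu\omega\{x>v\}\ge\tfrac1{20}\ \text{ after Track}(v). \tag{10}$$
By (7), both halves of $Y$ have $\omega$-measure at least $\frac12-2\eta$. We show that, as long as no stall has occurred within Track, each phase starts with terms $z^-\le z^+$ such that
$$\omega(R\cap\{z^->c\})\le\tfrac1{20},\qquad\omega(R\cap\{z^+\ge c\})\ge\tfrac6{20}. \tag{11}$$
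For the first phase, we take $z^-=0$ and $z^+=y$.

For $i=0,\dots,5$, let $z_i$ be the first term, from $z^-$ on, with $\omega(R\cap\{z_i\ge c\})\ge\frac{i+1}{20}$. Then $z^-\le z_0\le\dots\le z_5\le z^+$. The chain is integer valued and has increments at most 1, so
$$\omega(R\cap\{z_i>c\})\le\tfrac{i+1}{20}\le\omega(R\cap\{z_i\ge c\}). \tag{12}$$
Let $z_*$ be the term $z_0$ of the first phase. It satisfies $\omega\{z_*\ge v\}\ge\frac1{20}$.

Consider a round with index $i$. By (8) and (12),
$$\omega(U\cap\{z_{i-1}\le w\})\ge\tfrac{2i+1}{40}-2\eta-\tfrac i{20}\ge\eta.$$
Thus (9) applies to $z_{i-1}$, and a stall gives $z_{i-1}<x$.

If there is no stall, then $\omega(U\cap R)\le\frac{2i+1}{40}+\eta<\frac{i+1}{20}$. By (12), some piece of $R\setminus U$ has $z_i\ge w$, so the premise of (9) fails for $z_i$. Hence
$$z_{i-1}<w\ \text{ on }Y\setminus U,\qquad\omega(U\cap\{z_i\le w\})<\eta. \tag{13}$$

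Suppose that the phase has no stall, and fix $i$ and $j\in R'$. Call a round wrong if its answer at $j$ is "up" although $z_i(j)\le w(j)$, and let $e_j$ count the wrong rounds. By (13), $\sum_j\omega_je_j\le\eta M$. So $e_j<M/5$ outside a set of $\omega$-measure at most $5\eta$.

A wrong round adds at most 2 to $p(z_{i-1}(j))+p(z_i(j))$. By (13), any other round adds at most 1, and it can add 1 only if
$$z_{i-1}(j)<w(j)\le z_i(j)\qquad\text{or}\qquad z_{i-1}(j)\le w(j)<z_i(j).$$
By (4), the sum is at least $(1-2\eta)M$. If $e_j<M/5$, more than half of the rounds therefore satisfy one of these two conditions. It follows that, on $R'$ and outside a set of $\omega$-measure at most $25\eta$,
$$z_{i-1}<z_i,\qquad z_{i-1}\le c_i\le z_i,\qquad i=1,\dots,5. \tag{14}$$

Let $i\in\{2,4\}$ be the index chosen at the end of the phase. By (14), the terms $z_{i-1},z_i$ satisfy (11) for $(R',c_i)$. We take them as the new $z^-,z^+$. At the pieces of $E_i$ where (14) holds, we have, with the old $z^\pm$,
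$$0<z_i-z_{i-1}\le c_{i+1}-c_{i-1}\le\tfrac12(c_5-c_1)\le\tfrac12(z^+-z^-).$$
By (7), these pieces have $\omega$-measure at least $\frac14-27\eta>\frac15$. On them, the number of binary digits of $z^+-z^-$ decreases, and it increases nowhere.

The $\omega$-integral of this number is initially at most $\ell$. So $5\ell$ phases without a stall are impossible. At the first stall we get $z_*\le z_{i-1}<x$, which proves (10).

*Steps 2 and 3.* Consider a round of step 2. If $\nu(E)\ge\frac1{25}$, the answer "up" is given on a set of $\omega$-measure at least $\frac1{25}-\eta$, where $v<x$.

Otherwise $\omega(E)<\frac1{20}$, and (10) gives $\omega\{y<v\}>\frac1{10}$. By (8), $\omega(U\cap\{y\le v\})\ge\frac1{20}-2\eta\ge\eta$. Since $y<x$ fails, (9) shows that there is no stall and that $y<v$ on $Y\setminus U$. The answer "down" is given on this set, whose $\omega$-measure is at least $\frac1{20}-\eta$.

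Thus, if $m_j$ is the number of answers given at $j$ in step 2,
$$\sum_j\omega_jm_j\ge\big(\tfrac1{25}-\eta\big)M. \tag{15}$$
Let $x$ have its value at the end of step 2. We have $\omega\{x\ge y\}<\eta$, for otherwise $a^+\{y>\max(b,x)\}\le1$ and step 3 would give $y<x$. At a piece with $x(j)<y(j)$, no answer has penalized the position $y(j)$, so $m_j\le2\eta M$ by (4). Hence $\sum_j\omega_jm_j\le3\eta M$, which contradicts (15). $\square$

**Lemma 3.** *From an execution of $x=L_D(0,\mu)$, we can compute $y\in[0,n]^X$, with no further evaluation of $\Phi$, such that*
$$y\le x,\qquad\Phi(y)\le y+1,\qquad\Phi(x)\ge x-2.$$

*Proof.* The last inequality is Lemma 2(i) with $u=x$. Define the order-preserving map
$$H(u)=\min\{G(v):v\in\mathcal Q,\ \mu\{u>v\}\le\tau\},$$
where an empty minimum is $n$. The sequence $z^0=0$, $z^{s+1}=H(z^s)-1$ is nondecreasing. The family over which the minimum is taken can only shrink, so the sequence reaches a limit $y=H(y)-1$ within $|\mathcal Q|+1$ steps.

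If $z^s\le z\le z^{s+1}$, then $z<H(z^s)\le H(z)$. Inserting intermediate terms, we therefore obtain a chain which ends at $y$, and Lemma 2(ii) gives $y<x$. Finally, (3) gives $\Phi(y)\le H(y)=y+1$. $\square$

For $0\le l\le r\le n$, the map $\Phi_{l,r}(u)=[\Phi([u]_l^r)]_l^r$ satisfies the same assumptions as $\Phi$. We now introduce the complete method.

**Algorithm 3** *Start with $l=0$, $r=n$, and let $m=\lceil\log(n/\sigma)\rceil$.*

*1. Repeat $m$ times the following. Compute $y,x$ by Lemma 3 for $\Phi_{l,r}$, and put $\bar y=[y]_l^r$, $\bar x=[x]_l^r$. If $\int(r-\bar x)\,d\mu\le\frac12\int(r-l)\,d\mu$, replace $l$ by $\bar x$. Otherwise replace $r$ by $\bar y$.*

*2. Put $B=\{r-l>1\}$ and $u^0=l$. Let $u^{i+1}$ be the computed value of $\Phi_{l,r}(u^i)$, truncated to $[l,r]$, on $B$, and let $u^{i+1}=l$ elsewhere. Return $u^\ell/n$.*

The main result is the following theorem, stated in the original scale.

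**Theorem 1.** *Let Assumption 1 hold, let $0<\varepsilon\le1$, and suppose that $\Phi$ is evaluated with nodal errors at most $\varepsilon^2\sigma^2/520$. Then Algorithm 3 returns $u\in[0,1]^X$ with*
$$\|\Phi(u)-u\|_\infty\le\varepsilon.$$
*It uses at most*
$$Q=\big(\sigma^{-1}\log(2/\varepsilon)\big)^{C\log(1/\sigma)} \tag{16}$$
*evaluations of $\Phi$ and $NQ$ other arithmetic operations, where $C$ is an absolute constant.*

*Proof.* We keep the scale $[0,n]$, in which the evaluation errors are at most $1/8$.

Suppose that $\Phi(l)\ge l-e$ and $\Phi(r)\le r+e$. Initially this holds with $e=0$. Since $\Phi$ preserves order,
$$|\Phi(u)-\Phi_{l,r}(u)|\le e\quad\text{for }l\le u\le r. \tag{17}$$
We have $\Phi_{l,r}(\bar x)=\Phi_{l,r}(x)\ge\max(l,x-2)\ge\bar x-2$. Likewise, $\Phi_{l,r}(\bar y)\le\bar y+1$. So each round of step 1 increases $e$ by at most 2.

Since $\bar y\le\bar x$, each round reduces $\int(r-l)\,d\mu$ at least by half. After step 1, we therefore have $e\le2m$ and $\mu(B)\le\sigma$.

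In step 2, the iterates differ only on $B$. By (1), the numbers $d_i=\|u^{i+1}-u^i\|_\infty$ satisfy $d_i\le\frac14d_{i-1}+\frac14$, whence $d_\ell\le\frac1n+\frac13$. Thus $|\Phi_{l,r}(u^\ell)-u^\ell|\le1$ on $B$. Outside $B$, this holds because $r-l\le1$. From (17) and $\sigma^{-1}\le\sqrt n$, we obtain
$$\|\Phi(u^\ell)-u^\ell\|_\infty\le2m+1\le3\log n+3\le8\sqrt n\le\varepsilon n.$$

We now estimate the cost. The loop of Peel has at most $1+1/\delta$ passes, and $M\le C\ell$. So $L_k$ makes at most $C\ell^3/\delta$ calls of $L_{k-1}$. Algorithm 1 uses at most $C\ell$ evaluations, and $m\le C\ell$. The total is at most $C\ell^2(C\ell^3/\delta)^D$. This gives (16), because
$$D\le C\log(1/\sigma),\qquad\delta^{-1}\le C\sigma^{-2},\qquad\ell\le C\sigma^{-1}\log(2/\varepsilon).$$
The weights of a search are piecewise constant with at most $M$ jumps, and Lemma 3 needs $O(|\mathcal Q|^2|Y|)$ operations. Since $|Y|\le N+\sigma^{-C}$, the operation count follows after increasing $C$. $\square$

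*Remark 1.* The monotone iteration does not have this complexity. For $\Phi(u)=\min(1,2\varepsilon+\int u\,d\mu)$, Assumption 1 holds with $\sigma=1/4$. Starting from $0$, the iteration needs of order $1/\varepsilon$ steps.

*Remark 2.* Neither part of Assumption 1 can be omitted. Condition (1) is void when $\sigma$ is smaller than every mass. Without order preservation, the problem then contains Brouwer's problem in the square, which needs of order $1/\varepsilon$ evaluations (Hirsch et al. [1989]). With order preservation, it contains Tarski's problem on a grid of dimension $N$, with $\sigma=1/(2N)$. By the lower bound of Chen et al. [2026], (16) cannot be replaced by a polynomial in $1/\sigma$ and $\log(1/\varepsilon)$.

## 3 Multilevel and multigrid methods

Let $V_h$ be the space of linear finite elements vanishing on $\partial\Omega$, on a regular quasi-uniform mesh of a bounded polyhedral domain $\Omega\subset\mathbf R^d$. We take for $X$ the interior nodes and for $\mu$ their normalized lumped masses. We denote by $(\cdot,\cdot)$ and $\|\cdot\|_p$ the scalar product and the norms defined by $\mu$, and use this product to identify $V_h'$ with $V_h$. With $\|v\|=\|\nabla v\|_{L^2(\Omega)}$, there is $q>2$ such that $\|v\|_q\le C\|v\|$ uniformly in $h$.

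We consider the quasi-variational inequality
$$u\in K(u):\quad(F'(u)+T(u),v-u)\ge0\quad\text{for any }v\in K(u), \tag{18}$$
where $K(u)=\{v:\varphi(u)\le v\le\psi(u)\}$. We write $\mathcal A=F'+T$.

**Assumption 2** *There are positive constants $\alpha,\beta,\gamma$ and $1\le s<\infty$ with the following properties.*

*1. For all $u,v\in V_h$,*
$$(F'(v)-F'(u),v-u)\ge\alpha\|v-u\|^2,\quad\|F'(v)-F'(u)\|_{V_h'}\le\beta\|v-u\|,\quad\|T(v)-T(u)\|_2\le\gamma\|v-u\|.$$

*2. If $v-u$ attains its maximum $t\ge0$ at a node $j$, then $\mathcal A(v)_j-\mathcal A(u)_j\ge-\gamma t$.*

*3. The maps $\varphi\le\psi$ from $[0,1]^X$ to itself are order-preserving, and are Lipschitz from $\|\cdot\|_s$ to $\|\cdot\|_\infty$ with constant $\gamma$.*

No relation between $\gamma$ and $\alpha$ is required. Other bounds for the obstacles are covered by an affine change of the interval $[0,1]$. Equations and one-obstacle problems with an ordered pair of bounded discrete sub- and supersolutions are included, by using these as obstacles.

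Condition 2 says that the discretization is monotone. For example, on the Kuhn triangulation of a uniform grid, let
$$F(v)=\sum_{i=1}^d\int_\Omega W_i(x,\partial_iv),\qquad T(v)_j=f(x_j,v_j,D_hv_j).$$
Here the $W_i$ have second derivatives between two positive constants, $D_h$ is the central difference gradient, and $f$ is $L$-Lipschitz in its last two arguments. Let $z=v-u$ attain its maximum $t\ge0$ at $j$, and let $S\ge0$ be the sum of $z_j-z_{j'}$ over the $2d$ grid neighbours $j'$. Since each $\partial_iv$ is a difference quotient along a grid edge,
$$\mathcal A(v)_j-\mathcal A(u)_j\ge(ch^{-2}-Lh^{-1})S-Lt,$$
with $c>0$ independent of $h$. Hence conditions 1 and 2 hold for $h\le c/L$. Condition 3 holds, for instance, for obstacles $\Psi(x_j,\sum_i\mu_ik(x_j,x_i)u_i)$, with $k\ge0$ bounded and $\Psi$ nondecreasing and Lipschitz in its second argument.

Let $\lambda=\max(\gamma,16\gamma^2/\alpha)$. By condition 1 and Young's inequality,
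$$(\mathcal A(v)-\mathcal A(u),v-u)+\lambda\|v-u\|_2^2\ge\tfrac\alpha2\|v-u\|^2. \tag{19}$$
We can therefore define $\Phi(u)$ as the unique solution of
$$v\in K(u):\quad(\mathcal A(v)+\lambda(v-u),w-v)\ge0\quad\text{for any }w\in K(u). \tag{20}$$
The fixed points of $\Phi$ are the solutions of (18). If $\|\Phi(u)-u\|_\infty\le\varepsilon$, then $\Phi(u)$ solves (18) exactly after the load is changed by at most $\lambda\varepsilon$, and the obstacles by at most $\gamma\varepsilon$, at each node.

**Theorem 2.** *Let Assumption 2 hold, in any dimension $d$, and let $0<\varepsilon\le1$. Then Algorithm 3 finds $u$ with $\|\Phi(u)-u\|_\infty\le\varepsilon$ by solving at most*
$$\big((2+\gamma)\log(2/\varepsilon)\big)^{C\log(2+\gamma)}$$
*problems (20), each to nodal accuracy $\varepsilon^2(2+\gamma)^{-C}$. The constant $C$ depends only on $\alpha$, $s$, $\Omega$ and the regularity of the mesh.*

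*Proof.* Increasing $s$, we may suppose that $1/s<1-2/q$. Let $v=\Phi(u)$, $v'=\Phi(u')$ and $z=v'-v$, and put
$$t_0=\max\{0,\ \max(\varphi(u')-\varphi(u)),\ \max(\psi(u')-\psi(u))\}.$$
For $t\ge t_0$, let $w=\max(z-t,0)$. Then $v+w\in K(u)$ and $v'-w\in K(u')$. Using these test functions in (20), we get
$$(\mathcal A(v')-\mathcal A(v)+\lambda z,w)\le\lambda(u'-u,w).$$
The left side equals
$$(\mathcal A(v')-\mathcal A(v'-w)+\lambda w,w)+(\mathcal A(v'-w)-\mathcal A(v)+\lambda t,w).$$
The function $v'-w-v=\min(z,t)$ attains its maximum $t$ wherever $w>0$. So the second term is nonnegative, by condition 2. Applying (19) to the first term, we obtain
$$\tfrac\alpha2\|w\|^2\le\lambda(u'-u,w). \tag{21}$$
If $u'\le u$, then $t_0=0$, and (21) with $t=0$ gives $v'\le v$. Thus $\Phi$ preserves order.

In general, put $g(t)=\mu\{z>t\}$. From (21) and the inequalities of Sobolev and Hölder, we have, for $t'>t\ge t_0$,
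$$(t'-t)\,g(t')^{1/q}\le\|w\|_q\le C\lambda\|u'-u\|_s\,g(t)^{1-1/q-1/s}.$$
The last exponent exceeds $1/q$. Stampacchia's lemma (Kinderlehrer and Stampacchia [1980], Chapter II, Lemma B.1) then shows that $g$ vanishes at $t_0+C\lambda\|u'-u\|_s$. Exchanging $u$ and $u'$, and using condition 3, we get
$$\|\Phi(u')-\Phi(u)\|_\infty\le\Lambda\|u'-u\|_s,\qquad\Lambda=C(2+\gamma)^2\ge1.$$
Assumption 1 therefore holds with $\sigma=(4\Lambda)^{-s}$, and Theorem 1 applies. $\square$

Now suppose that $V_h$ is the finest of $J$ nested spaces obtained by uniform refinement. We solve (20) by the multigrid algorithm of Badea [2016], which performs $\kappa$ V-cycles for each update of the argument of $T$.

We use its Theorem 1 in the following form. Let $\vartheta<1/2$ be the ratio of the Lipschitz constant of $T$ to the convexity constant of the functional. Then each update reduces the energy error by the factor
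$$2\vartheta+\Big(\frac{\tilde C}{\tilde C+1}\Big)^\kappa(1+3\vartheta+4\vartheta^2+\vartheta^3), \tag{22}$$
and this error controls the squared norm of the error. Formula (9) of that paper, with the trivial Cauchy–Schwarz constants, gives $\tilde C\le CJ^2C_2^2$. For two-obstacle sets and $d\le2$, the decomposition constant satisfies $C_2^2\le CJ^3$ (Badea [2014]).

**Corollary 1.** *Let $d\le2$, let Assumption 2 hold, and let $\|F'(0)\|_{V_h'}+\|T(0)\|_2$ be bounded independently of $h$. For $0<\varepsilon\le1$, a function $u$ with $\|\Phi(u)-u\|_\infty\le\varepsilon$ is obtained with at most*
$$CJ^6\log^p(2/\varepsilon)$$
*V-cycles. The constants $C$ and $p$ are independent of $J$ and $\varepsilon$, and $p=O(\log(2+\gamma))$.*

*Proof.* Problem (20) has fixed obstacles, the functional $F(v)+\frac\lambda2\|v-u\|_2^2$ and the nonlinear term $T$. Give $V_h$ the equivalent norm $(\alpha\|v\|^2+\lambda\|v\|_2^2)^{1/2}$. In this norm, the convexity constant is 1 and $T$ has Lipschitz constant at most $\gamma/\sqrt{\alpha\lambda}\le1/4$.

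For $\kappa=\lceil3(\tilde C+1)\rceil\le CJ^5$, the factor (22) is at most $3/4$. Start from $\varphi(u)$. By inverse inequalities, the initial energy error and the constant needed to pass to the maximum norm are bounded by powers of $1/h$. So $C(J+\log(2/\varepsilon))$ updates give the accuracy required in Theorem 2. $\square$

*Remark 3.* If $F$ is a quadratic local energy and $T,\varphi,\psi$ can be evaluated in $O(N)$ operations, then a V-cycle costs $O(N)$. For $d\le2$, any accuracy $\varepsilon=h^k$, with $k$ fixed, is then reached in $N\log^{O(1)}N$ operations, for every fixed value of $\gamma/\alpha$. For $d\ge3$, Theorem 2 still gives a mesh independent number of problems (20), but the estimate of Badea [2016] for the inner cycles is exponential in $J$.

## References

A. Alphonse, C. Christof, M. Hintermüller, and I. P. A. Papadopoulos. A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities. arXiv:2409.19637, 2024.

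H. Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. *SIAM Rev.*, 18:620–709, 1976.

L. Badea. Schwarz methods for inequalities with contraction operators. *J. Comput. Appl. Math.*, 215:196–219, 2008.

L. Badea. Global convergence rate of a standard multigrid method for variational inequalities. *IMA J. Numer. Anal.*, 34:197–216, 2014.

L. Badea. Globally convergent multigrid method for variational inequalities with a nonlinear term. In *Domain Decomposition Methods in Science and Engineering XXII*. Springer, 2016.

H. Berestycki and L. Nirenberg. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.*, 22:1–37, 1991.

X. Chen, R. Gao, Y. Li, A. Rubinstein, and M. Yannakakis. Tarski fixed points in quasi-FPT queries. arXiv:2610.07055, 2026.

C. Dang, Q. Qi, and Y. Ye. Computational models and complexities of Tarski's fixed points. Technical report, Stanford University, 2011.

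S. Haslebacher and J. Lill. A levelset algorithm for 3D-Tarski. In *Symposium on Simplicity in Algorithms*, 2026.

M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 5:379–416, 1989.

D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications.* Academic Press, 1980.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Inform. Comput.*, 108:212–261, 1994.

OpenAI. Preprint on a deterministic quasi-polynomial time algorithm for mean-payoff games, 2026 (cited from memory).

P. Parys. Parity games: Zielonka's algorithm in quasi-polynomial time. In *Mathematical Foundations of Computer Science*, 2019.

A. Soleymani and G. Farina. A quasipolynomial algorithm for $\ell_\infty$ contractions. arXiv:2610.30122, 2026.

*Tarski fixed points in quasipolynomial time.* arXiv:2612.38252, 2026.
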